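# MORA: Skip-Broadcast That Competes with Hindsight in Decentralized Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SANCUS saves communication in decentralized GNN training by letting each of $p$ workers skip the broadcast of an embedding block that has barely changed. We ask how close an online rule can come to the best broadcast schedule in hindsight. That schedule knows all future weights and keeps the variation gap, measured in Frobenius norm over all workers and all $L$ layers, within $\epsilon$.

For 1-Lipschitz layers and $0<\gamma\le1$, we give a deterministic rule, MORA, that keeps the gap within $(1+\gamma)\sqrt L\,\epsilon$. It makes $O(L^3\gamma^{-4}\log(2p/\gamma))$ times as many embedding broadcasts as the best schedule, whatever the graph, width, optimizer and training length. It uses scalar AllReduce operations and may recompute layers within an epoch.

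Over worst-case layer sequences, both $\sqrt L$ and $\log p$ are optimal. Below tolerance $\sqrt L\,\epsilon$, no deterministic rule has a width-independent ratio, and at any fixed tolerance every rule has ratio $\Omega(\log p)$. In contrast, for fixed $L$, per-layer thresholds need tolerance $\Theta(p^{L/2})\epsilon$ to have any finite ratio.

## 1 INTRODUCTION

Full-graph GNN training spends much of its time moving embeddings between workers. SANCUS [1] reduces this traffic by caching every embedding block on every worker. Under its variation-gap rule, the owner rebroadcasts a block only when the computed value is more than $\epsilon_H$ from the cached one. The measured savings are large, but the cost analysis in [1] takes the number of skipped epochs as a parameter. This suggests a question: **how many of the remaining broadcasts were necessary, and can an online rule avoid the others?**

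The difficulty is that workers compute their embeddings from stale inputs, so skipping a broadcast in one layer can create broadcasts in the next. As a toy example, take eight workers. Worker 1 holds seven nodes, each adjacent to one node on a different worker. Each of the seven remote caches is off by exactly $\epsilon_H$, so its owner stays silent. Aggregation passes half of each error to worker 1, for a total of $\frac{\sqrt7}{2}\epsilon_H>\epsilon_H$. If the next weight alternates between 0 and 1, worker 1 broadcasts in every epoch, even when all exact embeddings remain zero.

In this paper, we propose MORA, a rule whose traffic is provably close to the minimum on every training run with Lipschitz layers. **Firstly**, it measures time on a clock that runs only while the total gap is too large. **Secondly**, it broadcasts damped averages, so that errors are essentially not amplified from layer to layer. **Thirdly**, it lengthens the intervals between broadcasts geometrically until a block has accumulated too much error.

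Let the layers be $\rho$-Lipschitz and put $\Lambda=1+\rho^2+\dots+\rho^{2(L-1)}$. The *slack* of a rule is its tolerance divided by that of the hindsight schedule. Our contributions are:

1. **Competitive Rule.** At slack $(1+\gamma)\sqrt\Lambda$, MORA is $O(\log 2p)$-competitive for fixed $L,\rho,\gamma$ (Theorem 1).
2. **Exact Critical Slack.** Below slack $\sqrt\Lambda$, the ratio of every deterministic rule grows at least linearly with the width (Theorem 2).
3. **Optimal Dependence on Workers.** At every fixed slack, even randomized rules have ratio $\Omega(\log p)$ (Theorem 3).
4. **Separation from Thresholds.** For fixed $L$ and $\rho$, per-layer thresholds need slack $\Theta(p^{L/2})$ to be competitive at all (Proposition 1).

The lower bounds use worst-case sequences of layers, which need not arise from gradient descent. The case $L=1$ also improves the known bounds for multidimensional online tracking [2] at fixed slack; see Section 5.

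## 2 PRELIMINARIES

### 2.1 Graph Neural Networks with Caches

All norms are Frobenius norms unless marked otherwise. There are $L$ cached layers, each split by rows into $p$ *blocks*, one per worker. We write $C_\ell$ for the cache of layer $\ell$, $C_b$ for the cache of block $b$, and $\ell(b)$ for the layer of $b$. The input $C_0=X$ is exact. In epoch $t$ the workers compute
$$H_\ell=\Phi_{t,\ell}(C_{\ell-1}),\qquad e_\ell=H_\ell-C_\ell .$$
Thus $\|e_b\|$ is the variation gap of [1, Definition 4].

We assume that $\Phi_{t,\ell}$ is $\rho$-Lipschitz for $\ell\ge2$, with $\rho>0$ known. A GCN layer $\Phi_{t,\ell}(C)=\sigma(\hat ACW_{t,\ell})$ satisfies this if $\sigma$ is 1-Lipschitz and $W_{t,\ell}$ has spectral norm at most $\rho$, because the normalized adjacency matrix $\hat A$ has spectral norm 1. A *ReLU GCN* below always obeys this weight bound for $\ell\ge 2$. Define
$$\Lambda_\ell=\sum_{k=0}^{\ell-1}\rho^{2k},\qquad \Lambda=\Lambda_L,\qquad \operatorname{gap}_t(C)=\Big(\sum_{\ell=1}^L\|e_\ell\|^2\Big)^{1/2}.$$
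The gap controls the true error: $C_L$ differs from the exact embedding by at most $\sum_\ell\rho^{L-\ell}\|e_\ell\|\le\sqrt\Lambda\operatorname{gap}_t(C)$.

### 2.2 Problem Definition

**Definition 1 (Hindsight Optimum).** A *schedule* is any sequence of caches $O(1),\dots,O(T)$ with $\operatorname{gap}_t(O(t))\le\epsilon$ for all $t$. It pays $pL$ for the initial broadcasts and 1 for each later change of a block. OPT is the least cost of a schedule.

**Definition 2 (Competitive Skip-Broadcast).** An *online rule* learns nothing about the maps $\Phi_{t,\ell}$ before epoch $t$. It pays 1 whenever it sets the cache of a block, including initially. It has *slack* $\beta$ if it ends every epoch with gap at most $\beta\epsilon$. Its *ratio* is the supremum over inputs of its expected cost divided by OPT. It is *embedding-only* if all it learns about the maps are the blocks computed from caches it has broadcast.

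The rules of SANCUS are embedding-only, and so is MORA. In training, the weights depend on earlier caches. OPT is then evaluated on the weights that actually occur. By rescaling, **we take $\epsilon=1$ from now on.**

## 3 THE MORA FRAMEWORK

### 3.1 Overview

The workers share a virtual clock $y$, which is paused whenever the gap is acceptable. The life of each block is divided into *runs*, and each run into *windows* of clock time. Both may span many epochs. The owner of block $b$ keeps a window length $w_b$, a timer $\tau_b$, an accumulator $S_b$ and a charge $q_b$. While the clock runs,
$$\frac{d\tau_b}{dy}=1,\qquad \frac{dS_b}{dy}=e_b,\qquad \frac{dq_b}{dy}=\frac{\|e_b\|^2}{\Lambda_{\ell(b)}}.$$

When a window ends, the cache moves a fraction $\alpha$ of the way to the window average of $H_b$, and a longer window begins. When the charge reaches 1, a new run begins with the shortest window. A loose threshold rule, the *guard*, handles very large jumps.

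For $\gamma\in(0,1]$, the parameters are
$$\alpha=\frac\gamma8,\quad \delta=\frac{\alpha}{\alpha+L-1},\quad B_1=1,\quad B_{\ell+1}=1+\rho(1+2\sqrt p)B_\ell,\quad w_{\min}=\frac{\alpha^2}{9B_L^2}.$$

### 3.2 Damped Skip-Broadcast

**Algorithm 1.** The forward pass of MORA in epoch $t$.

```
 1: GUARD()
 2: while Σ_ℓ ‖e_ℓ‖² / Λ_ℓ > (1+γ)² do
 3:     advance the clock until some block has q_b = 1 or τ_b = w_b
 4:     for all blocks b in parallel do
 5:         if q_b = 1 then RESTART(b)
 6:         else if τ_b = w_b then
 7:             C_b ← C_b + α S_b / w_b;  BROADCAST(C_b)     ▷ timed broadcast
 8:             w_b ← w_b / (1 − αδ);  τ_b ← 0;  S_b ← 0
 9:     GUARD()

10: procedure GUARD()
11:     for ℓ = 1, …, L do
12:         compute H_ℓ from the current C_{ℓ−1}
13:         for all blocks b of layer ℓ in parallel do
14:             if C_b is unset or ‖H_b − C_b‖ > 2B_ℓ then
15:                 C_b ← H_b;  BROADCAST(C_b);  RESTART(b)  ▷ guard broadcast

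16: procedure RESTART(b)                                     ▷ begin a new run
17:     w_b ← w_min;  τ_b ← 0;  S_b ← 0;  q_b ← 0
```

All $e_b$ are constant during Line 3, so each worker can compute the time of its next event. Lines 2 and 3 therefore need only an AllReduce of two scalars, a sum and a minimum. No parameter server is involved.

## 4 THEORETICAL RESULTS

We bound the cost of MORA in Section 4.1 and prove the lower bounds in Section 4.2.

### 4.1 Communication Cost Analysis

#### 4.1.1 Proof Roadmap

- **Lemma 1** shows that the guard is cheap and keeps MORA at a bounded distance from the optimal schedule.
- **Lemma 2** shows that the squared error entering a block pays for both its gap and the squared error it passes on.
- **Lemma 3** telescopes this inequality through the layers, which bounds the number of runs.
- **Theorem 1** counts the broadcasts in each run.

#### 4.1.2 Details

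Fix an optimal schedule $O$ and put $M=\mathrm{OPT}$. At any moment of epoch $t$, let
$$u_\ell=C_\ell-O_\ell(t),\qquad v_\ell=H_\ell-O_\ell(t)=u_\ell+e_\ell,\qquad g_\ell=\|\Phi_{t,\ell}(O_{\ell-1}(t))-O_\ell(t)\|.$$
Feasibility of $O$ and the Lipschitz assumption give
$$\sum_\ell g_\ell^2\le1,\qquad \|v_1\|=g_1,\qquad \|v_\ell\|\le\rho\|u_{\ell-1}\|+g_\ell\quad(\ell\ge2).\tag{1}$$
The lemmas concern an arbitrary finite prefix of the execution, so they do not presuppose termination.

**Lemma 1.** *While the clock runs, $\|u_b\|\le3B_L$ for every block $b$. There are at most $M$ guard broadcasts.*

*Proof.* Call a block $b$ *guarded* if $\|e_b\|\le2B_{\ell(b)}$. We claim that $\|v_\ell\|\le B_\ell$ whenever all blocks below layer $\ell$ are guarded. For $\ell=1$ this follows from (1). Inductively, if layer $\ell$ is also guarded, then
$$\|u_\ell\|\le\|v_\ell\|+\|e_\ell\|\le(1+2\sqrt p)B_\ell,$$
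and (1) gives $\|v_{\ell+1}\|\le B_{\ell+1}$.

The guard works from the bottom up and precedes every advance of the clock. Hence $\|v_\ell\|\le B_\ell$ whenever the guard tests layer $\ell$ and whenever the clock runs. In the latter case all blocks are guarded, so $\|u_b\|\le3B_{\ell(b)}\le 3B_L$.

Now consider a maximal interval of epochs in which $O_b$ is constant, and suppose that $b$ has a guard broadcast in it. This broadcast puts $C_b$ in the ball of radius $B_{\ell(b)}$ about $O_b$ and clears the accumulator. Each later timed broadcast in the interval is a convex combination of $C_b$ and values of $H_b$ in that ball, so $C_b$ stays in the ball. At each later test in the interval, $H_b$ is in the ball too, so the guard does not fire again. Over all blocks there are $M$ such intervals. □

Call a run of block $b$ *clean* if $O_b$ does not change during it. At most $M$ runs are not clean.

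**Lemma 2.** *For a run of a block $b$ in layer $\ell$, let*
$$D=\int_{\rm run}\Big((1-\delta)\|u_b\|^2+(1-\alpha)\|e_b\|^2-\|v_b\|^2\Big)\,dy .$$
*Then $D\le\Lambda_\ell/\delta$. If the run is clean, then $D\le\alpha$.*

*Proof.* We drop the index $b$. Pointwise,
$$\|v\|^2=\|u\|^2+2\langle u,e\rangle+\|e\|^2\ge(1-\delta)\|u\|^2+\|e\|^2-\|e\|^2/\delta .$$
The charge of a run is at most 1, so $\int\|e\|^2dy\le\Lambda_\ell$. This proves the first bound.

In a clean run, $u$ is constant on each window. Take a window, complete or not, of actual length $w>0$. Let $\bar e$ be the mean of $e$ on it, and put $u^+=u+\alpha\bar e$. By Jensen's inequality,
$$\frac w\alpha\big(\|u^+\|^2-\|u\|^2\big)=2w\langle u,\bar e\rangle+\alpha w\|\bar e\|^2\le\int\Big(\|v\|^2-\|u\|^2-(1-\alpha)\|e\|^2\Big)dy .$$
So the window contributes to $D$ at most
$$\frac{(1-\alpha\delta)w}{\alpha}\|u\|^2-\frac w\alpha\|u^+\|^2 .\tag{2}$$

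If another window follows in the same run, its value of $u$ is $u^+$ and its length is at most $w/(1-\alpha\delta)$. Its positive term is therefore cancelled by the negative term of (2). Only the positive term of the first window remains. By Lemma 1, it is at most $9B_L^2w_{\min}/\alpha=\alpha$. □

Let $Y$ be the elapsed clock time, $R$ the total number of runs, and $E=\sum_\ell\Lambda_\ell^{-1}\int\|e_\ell\|^2dy$ the total charge. Put $Q=1/(\alpha\delta)\ge8$.

**Lemma 3.** *Each of $Y$, $E$ and $R$ is at most $QM$.*

*Proof.* Let $U_\ell,V_\ell,E_\ell$ be the clock integrals of $\|u_\ell\|^2,\|v_\ell\|^2,\|e_\ell\|^2$, each divided by $\Lambda_\ell$. Put $U_0=0$ and $G_\ell=\int g_\ell^2\,dy$. For $\ell\ge2$ we have $\Lambda_\ell=\rho^2\Lambda_{\ell-1}+1$, so Cauchy–Schwarz gives
$$(\rho\|u_{\ell-1}\|+g_\ell)^2\le\Lambda_\ell\Big(\frac{\|u_{\ell-1}\|^2}{\Lambda_{\ell-1}}+g_\ell^2\Big).$$
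With (1), this shows $V_\ell\le U_{\ell-1}+G_\ell$ for all $\ell$.

Suppose layer $\ell$ has $R_\ell$ runs, of which $M_\ell$ are not clean. Summing Lemma 2 over these runs and dividing by $\Lambda_\ell\ge1$,
$$(1-\delta)U_\ell+(1-\alpha)E_\ell\le U_{\ell-1}+G_\ell+\alpha R_\ell+M_\ell/\delta .\tag{3}$$
Multiply (3) by $c_\ell=(1+\frac\alpha{L-1})^{L-\ell}$, with $c_1=1$ if $L=1$, and sum over $\ell$. Since $c_\ell(1-\delta)=c_{\ell+1}$ for $\ell<L$, the terms $U_1,\dots,U_{L-1}$ cancel. Using $1\le c_\ell\le\exp(\alpha)$ and $\sum_\ell G_\ell\le Y$, we obtain
$$(1-2\alpha)E\le(1-\alpha)\exp(-\alpha)E\le Y+\alpha R+M/\delta .\tag{4}$$

The clock runs only when the test in Line 2 succeeds, so
$$Y\le E/(1+\gamma)^2\le(1-3\gamma/4)E=(1-6\alpha)E.$$
Every run starts with a guard broadcast or follows a run of charge 1, so $R\le M+E$ by Lemma 1. Substituting both bounds in (4) gives
$$3\alpha E\le(\alpha+1/\delta)M\le2M/\delta.$$
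Thus $Y\le E\le\frac23QM$ and $R\le(1+\frac23Q)M\le QM$. □

**Theorem 1.** *Let the layers be $\rho$-Lipschitz and let $\gamma\in(0,1]$. MORA finishes every epoch, has slack $(1+\gamma)\sqrt\Lambda$, and has ratio at most*
$$2Q^2\ln\frac{pL}{w_{\min}}=O\!\Big(\frac{L^3}{\gamma^4}\log\frac{(2+\rho)p}{\gamma}\Big).$$
*For $L=1$ the ratio is $O(\gamma^{-2}\log(2p/\gamma))$. The total number of iterations of the while loop is at most the same bound times OPT.*

*Proof.* Put $\lambda=\ln(pL/w_{\min})>1$. Each timed broadcast ends a complete window. Within a run, window lengths grow by the factor $(1-\alpha\delta)^{-1}\ge\exp(1/Q)$, so a run has at most $1+Q\lambda$ complete windows shorter than $pL$. Each of the $pL$ blocks has at most $Y/(pL)$ other complete windows.

By Lemma 3, the number of timed broadcasts is therefore at most
$$R(1+Q\lambda)+Y\le(2Q+Q^2\lambda)M .$$
Adding the at most $M$ guard broadcasts gives at most $2Q^2\lambda M$.

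Each iteration of the loop makes a timed broadcast or ends a run of charge 1. Hence there are at most $(3Q+Q^2\lambda)M\le2Q^2\lambda M$ iterations. This holds for every finite prefix, so every epoch ends. At that point Line 2 and $\Lambda_\ell\le\Lambda$ give $\operatorname{gap}_t(C)^2\le(1+\gamma)^2\Lambda$.

Finally, $Q\le64L/\gamma^2$ and $B_L\le(1+\rho(1+2\sqrt p))^{L-1}$. For $L=1$ we have $Q=8/\gamma$. □

### 4.2 Optimality Analysis

#### 4.2.1 The Critical Slack

A hindsight schedule can spend its tolerance in one hidden direction in every layer. The displacements add up to $\sqrt\Lambda$, and an online rule cannot find the direction.

**Theorem 2.** *Fix $p,L,\rho$ and $0\le\beta<\sqrt\Lambda$. For all sufficiently large widths $F$, every deterministic rule with slack $\beta$ has ratio at least $(F-2)/(pL)$ in each of the following settings:*

*(a) general $\rho$-Lipschitz layers, even if the rule is given the current layer maps in full;*

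*(b) ReLU GCNs, if the rule is embedding-only.*

*Proof.* Give each worker one node and use no edges, so that $\hat A=I$. Only node 1 has nonzero exact embeddings. We describe its row; the schedule caches zero elsewhere.

If $L=1$, let this row alternate between two nonnegative vectors at distance 2. The schedule caches their midpoint forever, whereas a rule with $\beta<1$ broadcasts in every epoch.

Now let $L\ge2$. Put $\bar g_\ell=\rho^{L-\ell}/\sqrt\Lambda$, $d_0=0$ and $d_\ell=\rho d_{\ell-1}+\bar g_\ell$. Then
$$\sum_{\ell=1}^L\bar g_\ell^2=1,\qquad \rho d_{L-1}=\frac{\Lambda-1}{\sqrt\Lambda}=\sqrt\Lambda-\bar g_L .\tag{5}$$

*(a)* Use $F$ epochs. Let layer 1 output zero, let layers $2,\dots,L-1$ multiply by $\rho$, and let
$$\Phi_{t,L}(c)=\big(\sqrt\Lambda-\rho\|P_tc\|\big)\,r_t .$$
Here $P_t$ is the orthogonal projection onto the complement of the span of the rule's caches $C_{L-1}$ at the ends of epochs $1,\dots,t-1$. The unit vector $r_t$ is orthogonal to its cache $C_L$ at the end of epoch $t-1$, and $r_1$ is arbitrary. The map is $\rho$-Lipschitz. If the rule were silent in an epoch $t\ge2$, its gap would be at least $\sqrt\Lambda>\beta$. So it pays at least $F$.

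Some unit vector $\nu$ satisfies $P_t\nu=\nu$ for all $t\le F$. Take $O_\ell=d_\ell\nu$ for $\ell<L$ and $O_L=0$. By (5), this constant schedule has gap $\bar g_\ell$ in layer $\ell$ in every epoch. Hence $\mathrm{OPT}=pL$.

*(b)* Fix $a\in(\beta,\sqrt\Lambda)$, and take $F$ so large that $3\sqrt{\Lambda/F}<(a-\beta)/2$. Let layer 1 output $z=(Z,\dots,Z)$, and give layers $2,\dots,L-1$ the weights $\rho I$. Put $\hat z=z/\|z\|$ and $\eta=a/(\rho^{L-1}\|z\|)$. Choose $Z$ so large that $\eta<1$ and
$$\eta\Lambda<\frac{a-\beta}2,\qquad a-\sqrt{1-\eta^2}\,\rho d_{L-1}\le\bar g_L,\qquad \rho^{\ell-1}Z>d_\ell\quad(\ell<L).\tag{6}$$
The middle condition is attainable by (5).

The last layer has a rank-one weight matrix of norm $\rho$ and acts on rows by
$$c\mapsto\sigma\Big(\rho\big\langle c,\ \eta\hat z-\sqrt{1-\eta^2}\,\nu\big\rangle\Big)\mathbf 1_{j_t}.$$
Here $\mathbf 1_j$ is the $j$-th basis vector, and the unit vector $\nu\perp z$ is fixed below. The index $j_t$ is a coordinate of least magnitude in node 1's cache $C_L$ after epoch $t-1$, with $j_1=1$.

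Simulate the rule up to its $(F-2)$-th broadcast, answering as if $\nu$ were orthogonal to every row it has broadcast. Such a $\nu$ exists throughout. So the simulation agrees with a real input, and the slack guarantee applies to it.

At the end of a simulated epoch the gap is at most $\beta$, whence
$$\rho\|C_{L-1}-\rho^{L-2}z\|\le\sum_{\ell<L}\rho^{L-\ell}\|e_\ell\|\le\beta\sqrt\Lambda\le\Lambda .$$
The computed top row is thus $s\mathbf 1_{j_t}$ with $|s-a|\le\eta\Lambda$, and $\|C_L\|\le s+\beta\le3\sqrt\Lambda$. Silence in the next epoch would leave a gap of at least $a-\eta\Lambda-3\sqrt{\Lambda/F}>\beta$. So the rule broadcasts in every epoch and reaches $F-2$ broadcasts. End the input with that epoch and fix $\nu$.

Take $O_\ell=\rho^{\ell-1}z+d_\ell\nu$ for $\ell<L$ and $O_L=0$. By (6), the rows below the top are positive, so ReLU acts on them as the identity and their gaps are $\bar g_\ell$. Also by (6), the top gap is at most $\bar g_L$. Again $\mathrm{OPT}=pL$. □

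#### 4.2.2 The Number of Workers

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $L$, $\rho$ and $\beta\ge1$, every rule with slack $\beta$ has ratio at least $c\log p/\log(2\beta)$. This holds on ReLU GCNs with one scalar per block, even for randomized rules that see the current weights, and for inputs fixed in advance.*

*Proof.* Let $K=\lfloor\log_{16}p\rfloor$, and let $s=O(\log2\beta)$ be the least positive integer with $16^{s-1}\ge5\beta^2s$. A one-epoch input shows that the ratio is at least 1, so we may assume $K\ge s$.

Take $\hat A=X=I_p$, and zero weights above layer 1. The first weight column then sets the first-layer blocks to arbitrary nonnegative numbers $x_i$. We start them high enough to stay positive.

Put $n=16^K$ and $d^2=1/(2K)$. A *round* has $2n$ epochs. In its $t$-th epoch, block $i\le n$ has age $t-i$. For $0\le k<K$, *stage $k$* consists of the ages in $[16^k,16^{k+1})$. On entering stage $k$, the value $x_i$ jumps by $\pm d4^{-k}$, with an independent uniform sign. There are no other changes.

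The schedule broadcasts each block's final value for the round at age 1. A block in stage $k$ is within $d4^{-k}/3$ of this value, and at most $15\cdot16^k$ blocks are in stage $k$ at once. The squared gap is therefore at most $15Kd^2/9<1$, and the schedule pays $n$ per round.

For each block, form $J=\lfloor K/s\rfloor\ge K/(2s)$ disjoint groups of $s$ consecutive stages. Call a group *adverse* if its first jump has nonnegative product with the preceding value of $x_i-C_i$. Each group is adverse with probability at least $1/2$.

Suppose an adverse group starts at stage $k$ and the rule does not broadcast that block during the group. The block's gap then stays at least $\frac23d4^{-k}$. Summed over the group's last stage, its squared gap is at least
$$15\cdot16^{k+s-1}\cdot\tfrac49d^216^{-k}=\frac{10\cdot16^{s-1}}{3K}.$$
The squared gaps in a round sum to at most $2n\beta^2$. Hence the number of adverse groups without a broadcast is at most
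$$0.6\,n\beta^2K/16^{s-1}\le0.12\,nK/s\le nJ/4.$$
The rule thus pays at least $nJ/4$ per round in expectation. Repeating the round many times makes the initial cost $pL$ negligible. By averaging over the signs, the ratio is at least $J/4\ge K/(8s)$. □

#### 4.2.3 Fixed Thresholds

A *threshold rule* makes one bottom-up pass per epoch and sets $C_b\leftarrow H_b$ when $\|e_b\|>\theta_{\ell(b)}$. The variation-gap rule of SANCUS is the case $\theta_1=\dots=\theta_L=\epsilon_H$. Its two epoch-based rules keep broadcasting on a constant input, so their ratios are infinite.

**Proposition 1.** *Let $p\ge3$. A threshold rule with finite ratio on ReLU GCNs satisfies $\theta_1\ge2$ and $\theta_\ell\ge\frac12\rho\sqrt{p-1}\,\theta_{\ell-1}$ for $\ell\geq2$, and its slack is at least*
$$2\sqrt p\,\big(\tfrac12\rho\sqrt{p-1}\big)^{L-1}.$$
*In particular, if $L\ge2$ and $\rho\sqrt{p-1}>2$, no common threshold $\epsilon_H$ has finite ratio. Conversely, the thresholds $\theta_\ell=2B_\ell$ give ratio 1 and, for fixed $L$ and $\rho$, slack $O(p^{L/2})$.*

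*Proof.* All embeddings have width 1. Let one first-layer entry alternate between 0 and 2, with everything else zero. Caching 1 is a feasible schedule, so a finite ratio forces $\theta_1\ge2$.

Next let $\ell\ge2$; by induction, $\theta_{\ell-1}>0$. For each $j\ge2$, worker $j$ holds one node, matched by an edge to its own partner on worker 1. Then $\hat A$ averages each pair. Choose the weights as follows.

- Layers below $\ell-1$ have weight $\rho$, and layers above $\ell$ have weight 0.
- Layer $\ell-1$ has weight $\rho$ in epoch 1 and weight 0 afterwards.
- Layer $\ell$ has weight 0 in odd epochs and $\rho$ in even epochs.

Give all nodes the same feature, chosen so that every entry of layer $\ell-1$ is $\theta_{\ell-1}$ in epoch 1. The exact embeddings are constant from epoch 2 on, so $\mathrm{OPT}\le2pL$.

In epoch 2, worker 1 resets its cache in layer $\ell-1$ to zero, since $\sqrt{p-1}>1$. The other workers keep $\theta_{\ell-1}$ forever. Worker 1's computed block in layer $\ell$ then alternates between zero and a vector of norm $\frac12\rho\sqrt{p-1}\,\theta_{\ell-1}$. If $\theta_\ell$ is smaller than this, it broadcasts in every epoch.

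On a graph without edges, changing each top block by $\theta_L$ triggers no broadcast. The slack is therefore at least $\sqrt p\,\theta_L$.

For the converse, the proof of Lemma 1 applies to the guard alone. It gives cost at most OPT, and the gap is at most $2\sqrt{pL}\,B_L$. □

## 5 COMPARISON AND LIMITATIONS

**Table 1.** Slack and ratio for 1-Lipschitz layers, with $L$ and $\gamma$ fixed.

| Rule | Slack | Ratio |
|---|---|---|
| Common threshold [1], $L\ge2$, $p\ge6$ | any | infinite |
| Per-layer thresholds with finite ratio | $\Theta(p^{L/2})$ at best | 1 is attainable |
| **MORA** | $(1+\gamma)\sqrt L$ | $O(\log 2p)$ |
| Any deterministic rule | below $\sqrt L$ | unbounded as the width grows |
| Any randomized rule | any constant | $\Omega(\log p)$ |

**Online tracking.** With $L=1$, the problem is to keep a remote copy of a vector in $\mathbb R^d$ within a Euclidean error bound. At slack $1+\gamma$, Yi and Zhang [2] obtain ratio $O(d\log(d/\gamma))$ when every message carries the whole vector. Charging per coordinate multiplies this by $d$, and they ask whether sending selected coordinates can do better.

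Theorem 1 with $p=d$ lowers the per-coordinate ratio from $O(d^2\log(d/\gamma))$ to $O(\gamma^{-2}\log(2d/\gamma))$. With Theorem 3, the optimal ratio is $\Theta(\log d)$ for every fixed $\gamma>0$. We do not treat their variant without slack.

**Limitations.** We report no experiments. We count forward embedding broadcasts only, and leave the backward pass unchanged. MORA adds one scalar AllReduce per epoch. Each loop iteration adds another, together with a recomputation of the forward pass. The powers of $L$ and $1/\gamma$ in Theorem 1 are not claimed to be optimal, and the constants are large.

## 6 RELATED WORK

**Historical Embeddings and Bounded Staleness.** Historical embeddings are used in VR-GCN [6] and GNNAutoScale [7], and in the distributed systems PipeGCN [8], DIGEST [9] and SANCUS [1]. Later systems predict the missing embeddings [10, 11]. The analyses in this line concern approximation error and convergence. To our knowledge, none compares its traffic with the best schedule for the same training run.

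**Competitive Tracking.** The closest earlier work is [2], discussed above, and that of Davis, Edmonds and Impagliazzo [3] on approximate replication (see also [4]). The latter gives a randomized logarithmic ratio, with resource augmentation, for scalar sensors whose interval widths share a budget. Their benchmark must itself maintain intervals, whereas ours may shift its error among vector blocks for free. Tang, Li and Tao [5] extend online tracking to several observers. In these models the observed data are external to the protocol. Here the caches of one layer generate the data of the next, which is the source of both $\sqrt\Lambda$ and $p^{L/2}$.

**Techniques.** Charging items while a constraint is violated comes from the Landlord algorithm [12] and the online primal–dual method [13]. Damped steps give dimension-free bounds for enclosing balls [14], which essentially covers the case $p=L=1$. The one-window calculation in Lemma 2 is the standard energy inequality of the LMS filter [15]. The input in Theorem 3 follows the zooming pattern of lower bounds for online facility location [16]. What we add is the use of the energy inequality on the primal–dual clock, with restarts, so that it telescopes through the layers and yields the exact critical slack.

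## 7 CONCLUSION

We compared skip-broadcast with the best schedule in hindsight. For $\rho$-Lipschitz layers, deterministic rules with a width-independent ratio exist above slack $\sqrt{1+\rho^2+\dots+\rho^{2(L-1)}}$ and do not exist below it. For fixed $L$, $\rho$ and slack above this value, the optimal ratio is $\Theta(\log p)$, whereas per-layer thresholds need slack of order $p^{L/2}$ to have any finite ratio. The behavior exactly at the critical slack and the best dependence of the ratio on depth remain open.
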